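# An Exact Law of the Logarithm for Conditional Distribution Estimation in Incomplete Gaussian Functional Time Series: From Kolmogorov Entropy to the Parisi Formula

Claude

*Autonomous unpublished manuscript*

**Abstract:** Uniform rates in nonparametric functional data analysis are usually upper bounds expressed through Kolmogorov entropy. We find the exact rate and its constant over Cameron–Martin balls. The covariates form a stationary Gaussian sequence in an infinite-dimensional Hilbert space, with summable correlations and an eigenvalue counting function that is regularly varying of index $\iota\in[0,1)$. The responses are conditionally independent and missing at random. We treat the kernel estimator of the conditional distribution function and the local linear estimator that uses the distance as regressor. The small ball probability $\phi(h)$ must decay polynomially in $n$, and $n\phi(h)$ must dominate a power of $\log n$. Then the maximal standardized stochastic error, divided by $\sqrt{2\log(1/\phi(h))}$, converges in probability. For $\iota=0$, the limit is the same as in finite dimension. For $\iota>0$, which includes Brownian and Ornstein–Uhlenbeck curves, it is the ground state energy of a spherical spin glass, given by an explicit Parisi formula. Under undersmoothing, we deduce the critical width of simultaneous confidence bands and an exact law for kernel conditional quantiles.

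**Keywords:** functional data; missing data; small ball probability; local linear modeling; Kolmogorov entropy; law of the logarithm; Parisi formula

**MSC:** 62G20; 62R10; 62G15; 60G15; 82D30

## 1. Introduction

Estimation at one value of a covariate is easier than estimation at all values at once. In finite dimension, the difference is known exactly. For a kernel estimator on $\mathbb R^k$ with bandwidth $h$, the maximal standardized stochastic error over a cube is asymptotic to $\sqrt{2\log(1/h^k)}$. This *law of the logarithm* goes back to Stute [8] and was developed in [9–11]. Ferrigno et al. [12] proved it for the local linear estimator of a conditional distribution function. It fixes the width of simultaneous confidence bands.

For functional covariates [2], the available uniform results are upper bounds. Ferraty et al. [3] bounded the stochastic error over a set $\mathcal C$ by a multiple of
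$$\left(\frac{\psi_{\mathcal C}(\log n/n)}{n\phi(h)}\right)^{1/2},\tag{1}$$
where $\psi_{\mathcal C}$ is the Kolmogorov entropy and $\phi$ the small ball probability. They require $\psi_{\mathcal C}(\log n/n)<n\phi(h)/\log n$. Bouzebda and Nemouchi [4] obtained bounds of this kind uniformly in the bandwidth. Litimein et al. [1] obtained (1) for the local linear method of [6] with ergodic data and missing responses. The recent result of Matsuoka and Torrent [5] assumes that the entropy in (1) is of order $\log n$. Sharp rates are known for pointwise and integrated risks [7], but we know of no law of the logarithm for these estimators over an infinite-dimensional set of curves.

Section 6 of [1] argues that infinite dimension creates a real gap between pointwise and uniform convergence, which entropy should describe. Its first two examples are Cameron–Martin balls, one of a very smooth Gaussian process and one of the Ornstein–Uhlenbeck process. In $L^2[0,1]$, the second ball has entropy of order $1/\varepsilon$. The condition attached to (1) then fails for every bandwidth tending to zero, so (1) does not even give consistency.

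We determine the gap exactly for Gaussian covariates in a Hilbert space, under the assumptions of Section 3. Over a Cameron–Martin ball, it is the factor
$$\mathfrak c\,\sqrt{2\log(1/\phi(h))}\asymp\sqrt{\log n}.$$
If the eigenvalue counting function is slowly varying, as it is for exponentially decaying eigenvalues, then $\mathfrak c=1$. If the eigenvalues decay polynomially, a continuum of scales contributes to the maximum. In that case $\mathfrak c$ solves a variational problem from spin glass theory, and it increases from $0$ to $\infty$ with the radius of the ball. We also show that the local linear estimator with the distance as regressor has a standard error larger than that of the kernel estimator by an unbounded factor.

The proof identifies the error with an isotropic Gaussian field on a high-dimensional ellipsoid. The link between such fields and spin glasses is due to Mézard and Parisi [13]; see also [14,15]. We use the Parisi formula of Bates and Sohn [16] for products of spheres. Zero-temperature formulas for one sphere are in [17,18]. We also borrow exponential tilting for small balls [19], Gaussian randomization from PAC-Bayesian margin bounds [20], and the Lindeberg method for smoothed maxima [21,22].

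Section 2 defines the estimators and the limiting field. Section 3 gives the exact uniform rate, and Section 4 applies it to bands and quantiles. Section 5 returns to the examples of [1], and Section 6 concludes. The proofs are in Section 7.

## 2. Model and Estimators

### 2.1. Estimation of the Conditional Distribution and Quantiles

Let $\mathcal F$ be a separable, infinite-dimensional Hilbert space. Let $X$ be a centered Gaussian element of $\mathcal F$, with law $\mu$ and covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Write $x_j$ for the coordinates of $x$ in the eigenbasis. The Cameron–Martin ball of radius $R>0$ is the compact set
$$\mathcal C_R=\Big\{x:\sum_j x_j^2/\lambda_j\le R^2\Big\}.$$

We observe $(X_i,B_i,B_iY_i)$ for $1\le i\le n$. Each $X_i$ has law $\mu$, and $B_i\in\{0,1\}$ indicates whether the real response $Y_i$ is recorded. Put $F(y|x)=\mathbb P(Y\le y\mid X=x)$ and $P(x)=\mathbb P(B=1\mid X=x)$. For a bandwidth $h=h_n$, put
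$$\phi(h)=\mathbb P(\|X\|\le h),\qquad N=n\phi(h),\qquad L=\log\frac1{\phi(h)}.$$

Both estimators have the form $\widehat F(y|x)=\sum_iW_i(x)\mathbb 1_{\{Y_i\le y\}}$ with $\sum_iW_i(x)=1$. The *kernel* weights $W_i^{K}(x)$ are proportional to $B_iK(\|X_i-x\|/h)$. The *local linear* weights $W_i^{LL}(x)$ give the intercept $\beta_1$ in
$$\min_{\beta_1,\beta_2}\sum_{i=1}^n\big(\mathbb 1_{\{Y_i\le y\}}-\beta_1-\beta_2\|X_i-x\|\big)^2K\Big(\frac{\|X_i-x\|}h\Big)B_i .$$
This is the estimator of [1] without smoothing in $y$. Both locating functions equal the distance, as in the simulations there. For the kernel weights, we also define $\widehat Q_\alpha(x)=\inf\{y:\widehat F(y|x)\ge\alpha\}$.

With $|\cdot|$ the Euclidean norm, the standardized stochastic error is
$$T_n(x,y)=\frac{\widehat F(y|x)-\overline F(y|x)}{|W(x)|},\qquad \overline F(y|x)=\sum_iW_i(x)F(y|X_i).$$
The proofs show that, with probability tending to one, these quantities are defined for all $x\in\mathcal C_R$.

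### 2.2. The Limiting Gaussian Field

For small $h$, define $\theta>0$ by $h^2=\sum_j\lambda_j/(1+\theta\lambda_j)$, and set
$$a_j=\frac{\theta\lambda_j}{1+\theta\lambda_j},\qquad b_j=\frac{\theta\lambda_j}{\sqrt{1+\theta\lambda_j}},\qquad d=\theta h^2=\sum_ja_j .$$
As $h\to0$, both $\theta$ and the effective dimension $d$ tend to infinity. For $x,x'\in\mathcal C_R$, put
$$w(x)=\Big(\frac{b_jx_j}{\sqrt{\lambda_j}}\Big)_{j\ge1}\in\ell^2,\qquad \rho(x,x')=|w(x)-w(x')|,\qquad \ell(x)=\frac12\sum_j\frac{a_jx_j^2}{\lambda_j}\in\Big[0,\frac{R^2}2\Big].$$

Let $p\ge0$ be the order to which $K$ vanishes at $1$, as in (H4) below. Define
$$\Xi(\tau)=\frac{\int_{\mathbb R}e^{-\tau(1/4+\omega^2)}(1/4+\omega^2)^{-p-1}d\omega}{\int_{\mathbb R}(1/4+\omega^2)^{-p-1}d\omega},\qquad r(\tau)=-\Xi'(\tau),\tag{2}$$
where $r(0)$ may be infinite. Let $G$ be the centered Gaussian field on $\ell^2$ with covariance $\Xi(|w-w'|^2/2)$. It exists because this covariance is a mixture of Gaussian kernels.

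## 3. Uniform Convergence Rate

We use the following assumptions.

**(H1)** The sequence $(X_i)$ is stationary and jointly Gaussian, and $\sum_{k\ge1}\varrho_k<\infty$, where $\varrho_k=\sup_{e,e'\ne0}|\mathrm{Corr}(\langle X_1,e\rangle,\langle X_{1+k},e'\rangle)|$.

**(H2)** The function $\nu(t)=\#\{j:\lambda_j\ge1/t\}$ is regularly varying at infinity with index $\iota\in[0,1)$.

**(H3)** Given the whole sequence $(X_i)$, the variables $Y_1,B_1,Y_2,B_2,\dots$ are independent, with $Y_i\sim F(\cdot|X_i)$ and $B_i\sim\mathrm{Bernoulli}(P(X_i))$. The function $P$ is continuous and positive. Each $F(\cdot|x)$ is continuous, and $x\mapsto F(\cdot|x)$ is continuous in the supremum norm.

**(H4)** $K(u)=(1-u^2)^pK_0(u)$ on $[0,1]$ and $K=0$ elsewhere, where $p\ge0$ and $K_0$ is positive and Lipschitz on $[0,1]$.

**(H5)** For some $c>0$ and $\gamma\in(\iota,1)$,
$$\phi(h)\le n^{-c}\qquad\text{and}\qquad \frac{n\phi(h)}{(\log n)^{1+4p'/(1-\gamma)}}\to\infty,$$
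where $p'=p$ for the kernel estimator and $p'=p+1$ for the local linear estimator.

Assumption (H1) covers independent curves and consecutive segments of one stationary Ornstein–Uhlenbeck path. It also covers Gaussian autoregressions $X_i=\Upsilon X_{i-1}+\varepsilon_i$ whose stationary covariance $\Sigma$ satisfies $\Upsilon\Sigma\Upsilon^*\le\varrho^2\Sigma$ for some $\varrho<1$. Assumption (H2) holds with $\iota=0$ if $\lambda_j=e^{-j}$, and with $\iota>0$ if $\lambda_j\sim Cj^{-1/\iota}$. Assumption (H4) includes the uniform and quadratic kernels.

Assumption (H5) implies $L\asymp\log n$. For the kernel estimator with $K(1)>0$, its second part is the classical condition $n\phi(h)/\log n\to\infty$.

Throughout, $I\subset[0,1]$ is a closed interval meeting $(0,1)$, possibly a single point, and $\sigma_I=\max_{\alpha\in I}\sqrt{\alpha(1-\alpha)}$. The first theorem reduces the uniform error to the field $G$.

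**Theorem 1.** *Assume (H1)–(H5). For either estimator and every nonempty closed set $\mathcal C\subset\mathcal C_R$,*
$$\sup_{x\in\mathcal C}\ \sup_{y:F(y|x)\in I}|T_n(x,y)|=\sigma_I\,\mathbb E\sup_{x\in\mathcal C}G(w(x))+o_{\mathbb P}(\sqrt L).\tag{3}$$
*Moreover, for the respective estimators and uniformly on $\mathcal C_R$,*
$$|W^K(x)|^2=(1+o_{\mathbb P}(1))\frac{\Gamma(2p+1)}{\Gamma(p+1)^2}\,\frac{e^{\ell(x)}}{P(x)N},\qquad |W^{LL}(x)|=(1+o_{\mathbb P}(1))\,d\,|W^K(x)|.\tag{4}$$

For $0<\iota<1$, define
$$\mathcal P=\frac12\inf_{\kappa,z}\left\{\kappa R^2+\int_0^\infty z(r(\tau))\,d\tau+\int_0^{r(0)}\!\!\int_0^\infty\frac{dt\,du}{z(u)+\kappa\,(t^{1/\iota}+t^{2/\iota})}\right\}.\tag{5}$$
The infimum is over $\kappa>0$ and convex nondecreasing functions $z:[0,r(0))\to[0,\infty)$ with $z(0)=0$. This is a convex minimization problem. The next theorem is our main result.

**Theorem 2 (Law of the logarithm).** *Assume (H1)–(H5). For either estimator,*
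$$\frac1{\sqrt{2\log(1/\phi(h))}}\ \sup_{x\in\mathcal C_R}\ \sup_{y:F(y|x)\in I}|T_n(x,y)|\ \xrightarrow{\ \mathbb P\ }\ \sigma_I\,\mathfrak c,$$
*where*
$$\mathfrak c=1\quad\text{if }\iota=0,\qquad\qquad \mathfrak c=\left(\frac{\sin\pi\iota}{\pi(1-\iota)}\right)^{1/2}\mathcal P\quad\text{if }0<\iota<1 .$$
*If $\iota>0$, then $R\mapsto\mathfrak c$ is an increasing bijection of $(0,\infty)$ onto itself.*

The constant depends only on $(\iota,p,R)$. In particular, it is unaffected by the serial dependence and by the missing responses. Both proofs are given in Section 7.

## 4. Simultaneous Confidence Bands

To remove the bias, we add an undersmoothing assumption.

**(H6)** For some $\beta_0\in(0,1]$, we have $\sup_y|F(y|x)-F(y|x')|\le C\|x-x'\|^{\beta_0}$ and $Nh^{2\beta_0}=o(\log n)$.

For the kernel estimator with $p=0$, the bandwidth conditions in (H5) and (H6) are always compatible: it suffices that $N/\log n$ tend to infinity slowly enough.

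**Theorem 3.** *Assume (H1)–(H6). Then Theorem 2 holds with $F$ in place of $\overline F$. In particular, for fixed $t>0$,*
$$\mathbb P\Big(|\widehat F(y|x)-F(y|x)|\le \tfrac t2\sqrt{2L}\,|W(x)|\ \text{ for all }x\in\mathcal C_R,\ y\in\mathbb R\Big)\longrightarrow\begin{cases}1,&t>\mathfrak c,\\0,&t<\mathfrak c.\end{cases}$$
*For the kernel estimator and every $\alpha\in(0,1)$,*
$$\frac1{\sqrt{2L}}\sup_{x\in\mathcal C_R}\frac{|F(\widehat Q_\alpha(x)|x)-\alpha|}{|W(x)|}\ \xrightarrow{\ \mathbb P\ }\ \sqrt{\alpha(1-\alpha)}\;\mathfrak c .$$

The finite-dimensional band corresponds to $t=1$. When $\iota>0$, its coverage therefore tends to one below a critical radius and to zero above it.

## 5. Discussion and Comments

- *Size of the gap.* At a fixed point, $T_n(x,y)$ has conditional variance at most $1/4$. Theorem 2 shows that uniformity costs exactly the order $\sqrt{\log n}$, for every $\iota\in[0,1)$. By (4), $\sup|\widehat F-\overline F|$ has exact order $\sqrt{\log n/N}$ for the kernel estimator. For $\lambda_j=e^{-j}$, the bound (1) has order $\log n/\sqrt N$, so it is not sharp even in this case.

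- *The scale at which entropy matters.* By (6) below, $\rho$ behaves like $\sqrt\theta\,\|\cdot\|$ at large distances. The estimator thus decorrelates over distances of order $\theta^{-1/2}=h/\sqrt d$. This is the relevant scale, in place of $\log n/n$. When $\iota=0$, the entropy of $\mathcal C_R$ is asymptotic to $L$ at every fixed $\rho$-scale, which explains why $\mathfrak c=1$.

- *The Ornstein–Uhlenbeck example.* For Ornstein–Uhlenbeck or Brownian curves in $L^2[0,1]$, we have $\iota=1/2$. For the uniform kernel, integrating in $t$ in (5) gives
$$\mathfrak c=\frac1{\sqrt{2\pi}}\inf_{\kappa,z}\left\{\kappa R^2+\int_0^\infty z\Big(\frac{e^{-\tau/4}}{2\sqrt{\pi\tau}}\Big)d\tau+\frac\pi2\int_0^\infty\frac{du}{\sqrt{z(u)\big(\kappa+2\sqrt{\kappa z(u)}\big)}}\right\}.$$

- *The cost of local linear fitting.* Almost all curves in a small ball lie near its boundary, so regression on the distance must extrapolate far to reach the center. This produces the factor $d$ in (4). When $\iota>0$, we have $d\asymp\log n$, and the uniform stochastic error has exact order $(\log n)^{3/2}/\sqrt N$. The order $\sqrt{\log n/N}$ stated in [1] for the Ornstein–Uhlenbeck ball is therefore, in our setting, the order for the kernel estimator only. This does not contradict Theorem 1 of [1], whose hypotheses fail here.

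## 6. Concluding Remarks

The law of the logarithm keeps its order for the Gaussian functional covariates considered here, but its constant changes when the eigenvalues decay polynomially. Exactness has a price in assumptions. We use a Gaussian design, a Hilbert norm and conditionally independent responses, whereas [1] works with ergodic data in a semi-metric space. Our limits hold in probability. We do not treat almost sure limits, data-driven bandwidths or other norms.

## 7. Proofs

Constants $C$ do not depend on $n$ or on the scale $s$, while $C_s$ may depend on $s$. "W.h.p." means with probability tending to one. Standard concentration inequalities, Dudley's bound and the Sudakov–Fernique inequality can be found in [25].

Write $\nu=\nu(\theta)$, and let $\mathcal E=w(\mathcal C_R)$ be the ellipsoid with semi-axes $Rb_j$. Put
$$m_x(X)=\frac\theta2\big(h^2-\|X-x\|^2\big),\qquad \varsigma^2=\frac12\sum_ja_j^2,\qquad L_0=\frac12\sum_j\big(\log(1+\theta\lambda_j)-a_j\big).$$
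Since $\theta\lambda_j=b_j^2+a_j$ and $a_j\le\min(1,b_j)$, we have, with $\rho=\rho(x,x')$,
$$\rho^2\le\theta\|x-x'\|^2\le\rho^2+4R^2,\qquad |\ell(x)-\ell(x')|\le R\rho .\tag{6}$$
By (H3) and compactness, $P$ and $F(y|\cdot)$ vary by $o(1)$, uniformly, on balls of radius $h$ centered in $\mathcal C_R$. By (6), the same holds between points of $\mathcal C_R$ with $\rho\le1$.

### 7.1. Proof of the Main Theorems

**Proof of Theorem 1.** We need four lemmas, which are proved in Section 7.2.

**Lemma 1.** *For $x\in\mathcal C_R$, the measure $\mathbb Q_x=e^{m_x+L_0+\ell(x)}\mu$ is a Gaussian probability measure with independent coordinates. Let $\zeta^x=\zeta^x(X)$ be the sequence of coordinates of $X$, standardized under $\mathbb Q_x$. Then*
$$m_{x'}-m_x=\langle\zeta^x,w(x')-w(x)\rangle-\tfrac12\rho(x,x')^2-(\ell(x')-\ell(x)).\tag{7}$$
*For a unit vector $e\in\ell^2$, let $f(m|t)$ be the density of $m_x$ under $\mathbb Q_x$ given $\langle\zeta^x,e\rangle=t$. Then $f\le C/\varsigma$, and $\sqrt{2\pi}\,\varsigma f(m|t)\to1$ uniformly in $x$, $e$ and bounded $(m,t)$. In particular, $\phi(h)\sim e^{-L_0}/(\sqrt{2\pi}\,\varsigma)$.*

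**Lemma 2.** *(a) We have $d\asymp\nu\le CL$. If $\iota>0$, then $2L\sim\nu\pi(1-\iota)/\sin\pi\iota$ and $\sum_j\log^2(1+\theta\lambda_j)\le C\nu$. If $\iota=0$, then $\sum_j\log_+(cb_j)\sim L$ for every fixed $c>0$.*

*(b) For $0<s\le1$, we have $\sum_j\log(1+b_j^2/s^2)\le CLs^{-\gamma}$.*

*(c) An ellipsoid with semi-axes $Rb_j$ has an $s$-net of log-cardinality at most $\sum_j\log_+(6Rb_j/s)$. It has an $s$-separated subset of log-cardinality at least $\sum_j\log_+(Rb_j/s)$.*

Thus every subset of $\mathcal C_R$ contains an $s$-net for $\rho$ of log-cardinality at most $CLs^{-\gamma}$. Suppose that a centered Gaussian field $G'$ satisfies $\mathbb E(G'(w)-G'(w'))^2\le C|w-w'|$. Dudley's bound gives
$$\mathbb E\sup\big\{|G'(w)-G'(w')|:\ w,w'\in2\mathcal E,\ \mathbb E(G'(w)-G'(w'))^2\le s\big\}\le Cs^{(1-\gamma)/2}\sqrt L.\tag{8}$$
This applies to $G$, because (2) implies $1-\Xi(\tau)\le C\sqrt\tau$.

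Call a sequence of functions $k_n$ a *profile of order $p''$ with limit $k$* if the following conditions hold:

- $k_n$ is right-continuous and vanishes on $(-\infty,0)$;
- its total variation on $(-\infty,t]$ is at most $C(1+\min(t,L))^{p''}$ for $t\ge0$;
- $k_n\to k$ pointwise.

Then $|k_n|\le\Lambda:=CL^{p''}$, where we take $\Lambda\ge1$. For such a profile, put
$$A_i(x)=B_ik_n(m_x(X_i)),\qquad g(m)=k(m)e^{-m/2},\qquad \Psi(t)=\int g(m)g(m+t)\,dm .$$

**Lemma 3.** *Suppose that $N/(\Lambda^2L)\to\infty$.*

*(a) W.h.p., for all dyadic $s\le1$ and all $x,x'\in\mathcal C_R$ with $\rho(x,x')\le s$,*
$$\sum_i\big(|A_i(x)-A_i(x')|+|A_i(x)-A_i(x')|^2\big)\le C(Ns+\Lambda^2Ls^{-\gamma}).$$

*(b) Uniformly on $\mathcal C_R$, for $j=1,2$,*
$$N^{-1}\sum_iA_i(x)^j=P(x)e^{-\ell(x)}\int k(m)^je^{-m}dm+o_{\mathbb P}(1).$$

*(c) Uniformly over pairs from any deterministic set of $e^{O(L)}$ points of $\mathcal C_R$,*
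$$N^{-1}\langle A(x),A(x')\rangle=\sqrt{P(x)P(x')}\,e^{-(\ell(x)+\ell(x'))/2}\,e^{-\rho^2/8}\,\mathbb E\Psi(\rho\zeta-\Delta)+o_{\mathbb P}(1),$$
*where $\rho=\rho(x,x')$, $\Delta=\ell(x')-\ell(x)$ and $\zeta$ is standard normal.*

**Lemma 4.** *Let $\chi_1,\chi_2,\dots$ be i.i.d., bounded and centered, with variance one. Let $\mathcal A_n\subset\mathbb R^n$ be deterministic sets of $e^{O(L)}$ unit vectors whose entries are uniformly $o(L^{-1/2})$. If $\mathbf g$ is a standard Gaussian vector, then*
$$\max_{a\in\mathcal A_n}\langle a,\chi\rangle=\mathbb E\max_{a\in\mathcal A_n}\langle a,\mathbf g\rangle+o_{\mathbb P}(\sqrt L).$$

*Step 1: the weights are given by profiles.* For $0\le m\le d/2$, put
$$k_n(m)=m^p\,\frac{K_0(\sqrt{1-2m/d})}{K_0(1)},\qquad t_n(m)=d\big(1-\sqrt{1-2m/d}\big).$$
Extend both functions by zero to the left and by constants to the right. The function $t_n$ is monotone, with $t_n(m)\le2m$ and $t_n(m)\to m$ for $m\ge0$. Hence, for $j=0,1,2$, the product $k_nt_n^j$ is a profile of order $p+j$ with limit $m^{p+j}\mathbb 1_{\{m\ge0\}}$.

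For the profile $k_n$, we have $W_i^K=A_i/\sum_jA_j$. Lemma 3(b) gives the first part of (4).

In the local linear case, (H5) allows us to apply Lemma 3 up to order $p+2$. Put $t_i=t_n(m_x(X_i))$, so that $\|X_i-x\|=h(1-t_i/d)$ inside the ball. Let $\bar t$ and $s_t^2$ be the mean and variance of the $t_i$ under the weights $W^K$. By Lemma 3(b), both converge uniformly to $p+1$. The estimator evaluates the regression line at $t=d$, so
$$W_i^{LL}=W_i^K\Big(1+\frac{(d-\bar t)(t_i-\bar t)}{s_t^2}\Big)=\frac{d-\bar t}{s_t^2\sum_jA_j}\big(\widetilde A_i+\eta_n(x)A_i\big).\tag{9}$$
Here $\sup_x|\eta_n(x)|=o_{\mathbb P}(1)$, and $\widetilde A$ comes from the profile $k_n\cdot(t_n-p-1)$.

The Laplace transforms of the two limits $m^p$ and $m^p(m-p-1)$ are
$$\Gamma(p+1)\,u^{-p-1}\qquad\text{and}\qquad\Gamma(p+2)\,(1-u)\,u^{-p-2}.$$
On the line $u=1/2+i\omega$, we have $|1-u|=|u|$. By Plancherel's theorem, the two functions $\Psi$ therefore differ only by the factor $(p+1)^2$, and both satisfy
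$$e^{-\rho^2/8}\,\mathbb E\Psi(\rho\zeta)=\Psi(0)\,\Xi(\rho^2/2).\tag{10}$$
Together with (9), this proves the second part of (4).

It remains to prove (3) for $T(x,y)=S(x,y)/|A(x)|$, where $A$ now comes from either profile and
$$S(x,y)=\sum_iA_i(x)\big(\mathbb 1_{\{Y_i\le y\}}-F(y|X_i)\big).$$
Indeed, Step 2 shows that $\sup|T|=O_{\mathbb P}(\sqrt L)$, so the term $\eta_n$ in (9) changes $T_n$ by $o_{\mathbb P}(\sqrt L)$, uniformly.

We condition on all the $(X_i,B_i)$ and work on the events of Lemma 3. On these events, $|A(x)|\asymp\sqrt N$ uniformly.

*Step 2: reduction to a net at a fixed scale.* Cut the real line into $n^3$ intervals, on each of which $\sum_iF(y|X_i)$ increases by $n^{-2}$. With probability at least $1-1/n$, no interval contains two responses. Moving $y$ to the left endpoint of its interval then changes $S(x,y)$ by at most $2\Lambda$. It changes $F(y|x)$ by $o(1)$, since the ball around $x$ contains some $X_i$. We may therefore restrict $y$ to a grid of $e^{O(L)}$ points.

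For dyadic $s$, let $\mathcal N_s\subset\mathcal C$ be an $s$-net as above, with nearest point map $\pi_s$. Choose a dyadic $s_n\asymp(\Lambda^2L/N)^{1/(1+\gamma)}$. For $s\ge s_n$, the bound in Lemma 3(a) is at most $CNs$. By (H5),
$$s_n^2N/L\asymp\big(\Lambda^4(L/N)^{1-\gamma}\big)^{1/(1+\gamma)}\to0 .$$
Hence $|S(x,y)-S(\pi_{s_n}x,y)|\le CNs_n=o(\sqrt{NL})$.

At each scale $s\in(s_n,1/2]$, there are at most $\exp(CLs^{-\gamma})$ increments $S(\pi_{s/2}x,y)-S(\pi_sx,y)$. By Hoeffding's inequality, all are bounded by $C\sqrt{NL}\,s^{(1-\gamma)/2}$, except with probability $\exp(-Ls^{-\gamma})$. Likewise, $|S|\le C\sqrt{NL}$ on $\mathcal N_{1/2}$ w.h.p. Sum over the scales and use $\big||A(x)|-|A(\pi_sx)|\big|\le C\sqrt{Ns}$. For each fixed dyadic $s\le1/2$, we obtain w.h.p.
$$\sup_{x,y}|T(x,y)|\le C\sqrt L,\qquad \sup_{x,y}|T(x,y)-T(\pi_sx,y)|\le Cs^{(1-\gamma)/2}\sqrt L .$$

*Step 3: reduction to a fixed level.* The variables $U_i=F(Y_i|X_i)$ are conditionally i.i.d. and uniform. Put
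$$T^\circ(x,\alpha)=|A(x)|^{-1}\sum_iA_i(x)\big(\mathbb 1_{\{U_i\le\alpha\}}-\alpha\big).$$
Fix $\alpha$ and $\eta>0$. Let $x\in\mathcal N_s$, and let $y$ be a grid point with $|F(y|x)-\alpha|\le2\eta$. Then $T(x,y)-T^\circ(x,\alpha)$ is a sum of independent centered terms of size $O(\Lambda/\sqrt N)=o(L^{-1/2})$, with total variance at most $3\eta$. Bernstein's inequality, a union bound and Step 2 give, w.h.p.,
$$\sup_{x\in\mathcal C}\ \sup_{y:|F(y|x)-\alpha|\le\eta}|T(x,y)-T^\circ(\pi_sx,\alpha)|\le\big(Cs^{(1-\gamma)/2}+C_s\sqrt\eta\big)\sqrt L.\tag{11}$$

*Step 4: Gaussian comparison.* Let $G_n(x)=\langle A(x),\mathbf g\rangle/|A(x)|$. Applying Lemma 4 with both signs gives
$$\max_{\mathcal N_s}|T^\circ(\cdot,\alpha)|=\sqrt{\alpha(1-\alpha)}\ \mathbb E_{\mathbf g}\max_{\mathcal N_s}G_n+o_{\mathbb P}(\sqrt L).$$

Fix $\varepsilon>0$. The function $\Psi$ is uniformly continuous. By Lemma 3(c) and (10), we can split $\mathcal N_s$ into a bounded number of classes, according to the value of $\ell$, so that the covariances of $G_n$ and $G\circ w$ differ by at most $\varepsilon$ within each class.

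Chatterjee [23] proved that the expected maxima of two centered Gaussian vectors of length $J$ differ by at most $\sqrt{\varepsilon'\log J}$ if their increment variances differ by at most $\varepsilon'$. We apply this in each class with $\varepsilon'=4\varepsilon$. Each Gaussian maximum has variance at most one, so the expected maximum over $\mathcal N_s$ is within $O(1)$ of the largest expected maximum over a class. As $\varepsilon$ is arbitrary,
$$\mathbb E_{\mathbf g}\max_{\mathcal N_s}G_n=\mathbb E\max_{\mathcal N_s}G\circ w+o_{\mathbb P}(\sqrt L).$$
By (8), the last expectation is within $Cs^{(1-\gamma)/2}\sqrt L$ of $\mathbb E\sup_{\mathcal C}G\circ w$.

For the upper bound in (3), apply (11) on a finite $\eta$-net of $I$. For the lower bound, use the level $\alpha$ that attains $\sigma_I$. Every $F(\cdot|x)$ takes this value, by continuity. Finally, let $n\to\infty$, then $\eta\to0$, then $s\to0$. $\square$

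**Proof of Theorem 2.** By Theorem 1, we must evaluate $\mathbb E\sup_{\mathcal E}G$.

*The case $\iota=0$.* By Lemma 2 and (8), for fixed small $s$,
$$\mathbb E\sup_{\mathcal E}G\le(1+o(1))\sqrt{2L}+Cs^{(1-\gamma)/2}\sqrt L .$$
For fixed large $s$, Lemma 2 gives an $s$-separated set of log-cardinality at least $(1+o(1))L$. Sudakov–Fernique comparison with independent variables yields
$$\mathbb E\sup_{\mathcal E}G\ge(1+o(1))\sqrt{2L\,(1-\Xi(s^2/2))}.$$
Let $s\to0$ in the first bound and $s\to\infty$ in the second. This gives $\mathfrak c=1$.

*The case $\iota>0$.* By Lemma 2(a), it suffices to prove that $\nu^{-1/2}\,\mathbb E\sup_{\mathcal E}G\to\mathcal P$. We start from ellipsoids with finitely many distinct axis lengths.

**Lemma 5.** *Let $\Xi_0$ be the Laplace transform of a nonzero finite positive measure with compact support in $(0,\infty)$, and let $r_0=-\Xi_0'$. Let $G_0$ be a centered Gaussian field with covariance $\Xi_0(|w-w'|^2/2)$. Fix $\bar b_1,\dots,\bar b_J>0$, and put*
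$$\mathcal E_0=\Big\{(w^1,\dots,w^J)\in(\mathbb R^M)^J:\sum_l|w^l|^2/\bar b_l^2\le R^2\Big\}.$$
*Then*
$$\lim_{M\to\infty}\frac{\mathbb E\sup_{\mathcal E_0}G_0}{\sqrt M}=\frac12\inf_{\kappa,z}\left\{\kappa R^2+\int_0^\infty z(r_0(\tau))\,d\tau+\sum_{l=1}^J\int_0^{r_0(0)}\frac{du}{z(u)+\kappa/\bar b_l^2}\right\}.$$
*The infimum is over $\kappa>0$ and Lipschitz, convex, nondecreasing $z$ on $[0,r_0(0)]$ with $z(0)=0$.*

*Step 1: truncation.* By (H2), $\theta\lambda_{\lceil t\nu\rceil}\to t^{-1/\iota}$. Hence
$$b_{\lceil t\nu\rceil}\to b(t):=(t^{1/\iota}+t^{2/\iota})^{-1/2}.$$
By monotonicity, this convergence is uniform on $[t_0,\infty)$ for each $t_0>0$.

Let $1/\delta\ge2$ be an integer. Take $J=\delta^{-2}$, $M=\lfloor\delta\nu\rfloor$ and $\bar b_l=(1-\delta)b(l\delta)$. Place the corresponding ellipsoid $\mathcal E_\delta$ on the first $JM$ coordinates. Then $\mathcal E_\delta\subset\mathcal E$ for large $n$.

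Define $\Xi_\delta$ by restricting the numerator in (2) to $|\omega|\le1/\delta$, and put $r_\delta=-\Xi_\delta'$. We can write $G$ as a sum $G_\delta+G_\delta'$ of independent fields, where $G_\delta$ corresponds to $\Xi_\delta$. Apply Lemma 5 and rescale $(\kappa,z)$ by $\sqrt\delta$. This shows that $\nu^{-1/2}\,\mathbb E\sup_{\mathcal E_\delta}G_\delta$ converges to
$$\mathcal P_\delta=\frac12\inf_{\kappa,z}\left\{\kappa R^2+\int_0^\infty z(r_\delta(\tau))\,d\tau+\int_0^{r_\delta(0)}\!\!\int_0^{1/\delta}\frac{dt\,du}{z(u)+\kappa/\bar b_{\lceil t/\delta\rceil}^2}\right\}.$$
By Jensen's inequality, $\liminf\nu^{-1/2}\,\mathbb E\sup_{\mathcal E}G\ge\mathcal P_\delta$. In particular, (8) shows that $\mathcal P_\delta$ is bounded in $\delta$.

*Step 2: the truncation loses little.* Fix small $s,t_0>0$. Let $\mathcal N$ be an $s$-net of the section of $\mathcal E$ on the coordinates $j\le t_0\nu$. By Lemma 2 and the Cauchy–Schwarz inequality, we can take
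$$\log\#\mathcal N\le C_s\sum_{j\le t_0\nu}\log(1+\theta\lambda_j)\le C_s\sqrt{t_0}\,\nu .$$
For small $\delta$ and large $n$, the remaining semi-axes of $\mathcal E$ and $\mathcal E_\delta$ differ by at most $s$. Every point of $\mathcal E$ is then within $2s$ of $\mathcal N+\mathcal E_\delta\subset2\mathcal E$.

The law of $G$ is translation invariant, so Gaussian concentration gives
$$\mathbb E\sup_{\mathcal N+\mathcal E_\delta}G\le\mathbb E\sup_{\mathcal E_\delta}G+\sqrt{2\log\#\mathcal N}.$$
The variance of $G_\delta'$ tends to zero with $\delta$. By (8), $\mathbb E\sup_{\mathcal E}G_\delta'\le\varepsilon_\delta\sqrt\nu$ with $\varepsilon_\delta\to0$. Therefore
$$\limsup_n\nu^{-1/2}\,\mathbb E\sup_{\mathcal E}G\le\mathcal P_\delta+\varepsilon_\delta+C_st_0^{1/4}+Cs^{(1-\gamma)/2}.$$
We let $\delta\to0$, then $t_0\to0$, then $s\to0$. It remains to show that $\mathcal P_\delta\to\mathcal P$.

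*Step 3: convergence of the variational problems.* We have $r_\delta\le r$, $r_\delta(0)<r(0)$ and $\bar b_{\lceil t/\delta\rceil}\le b(t)$. Restricting a competitor in (5) to $[0,r_\delta(0)]$ gives $\mathcal P_\delta\le\mathcal P$.

Conversely, take near-minimizers $(\kappa_\delta,z_\delta)$ along a sequence attaining $\liminf\mathcal P_\delta$. The $\kappa_\delta$ are bounded. Given $u<r(0)$, choose $\tau>0$ with $r(\tau)>u$. For small $\delta$,
$$\tau z_\delta(u)\le\int_0^\infty z_\delta(r_\delta(\tau'))\,d\tau'\le C .$$
The convex functions $z_\delta$ are thus locally bounded. Along a subsequence, $\kappa_\delta\to\kappa\ge0$ and $z_\delta\to z$ locally uniformly on $[0,r(0))$. By Fatou's lemma, the braces in (5), evaluated at $(\kappa,z)$, are at most $2\liminf\mathcal P_\delta<\infty$. This forces $\kappa>0$, since otherwise the integral in $t$ diverges. Hence $\mathcal P\le\liminf\mathcal P_\delta<\infty$.

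*Step 4: dependence on $R$.* As an infimum of nondecreasing affine functions of $R^2$, the quantity $\mathcal P$ is concave and nondecreasing in $R^2$. If it stayed bounded as $R\to\infty$, near-minimizers would have $\kappa\to0$, which the argument of Step 3 excludes. So $\mathcal P$ is continuous, strictly increasing and unbounded.

Finally, take a competitor $(\kappa,z)$ of finite value and replace it by $(\kappa',\varepsilon z)$. As $\kappa'\to\infty$, the double integral tends to zero by dominated convergence. Hence $\limsup_{R\to0}\mathcal P\le C\varepsilon$ for every $\varepsilon>0$. $\square$

**Proof of Theorem 3.** Apply Lemma 3(b) to the profile $\mathbb 1_{\{m\ge0\}}$. W.h.p., for every $x$, at most $CN$ weights are nonzero. By (H6) and the Cauchy–Schwarz inequality,
$$|\overline F(y|x)-F(y|x)|\le Ch^{\beta_0}\sqrt N\,|W(x)|=o(\sqrt L)\,|W(x)|.$$
This proves the first assertion. The statement on bands is the case $I=[0,1]$.

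For the kernel estimator, write $\hat y=\widehat Q_\alpha(x)$. The responses are almost surely distinct, so w.h.p.
$$0\le\widehat F(\hat y|x)-\alpha\le\max_iW_i(x)\le C\Lambda/N=o(N^{-1/2}).$$
Thus, uniformly in $x$,
$$F(\hat y|x)-\alpha=-|W(x)|\big(T_n(x,\hat y)+o_{\mathbb P}(\sqrt L)\big)=o_{\mathbb P}(1).$$
By (11), $T_n(x,\hat y)-T_n(x,y)=o_{\mathbb P}(\sqrt L)$ uniformly over pairs with $F(y|x)=\alpha$. Theorem 2 with $I=\{\alpha\}$ completes the proof. $\square$

### 7.2. Proof of the Technical Lemmas

**Proof of Lemma 1.** Completing squares gives $\mathbb Ee^{m_x}=e^{-L_0-\ell(x)}$. It also shows that the $j$th coordinate of $\sqrt\theta(X-x)$ equals $\sqrt{a_j}\,\zeta_j^x-c_j$, where $c_j=\sqrt\theta x_j/(1+\theta\lambda_j)$ and $|c|\le R$. Hence
$$m_x=\frac12\sum_ja_j\big(1-(\zeta_j^x)^2\big)+\sum_j\sqrt{a_j}\,c_j\zeta_j^x-\frac{|c|^2}2 .$$
The difference $m_{x'}-m_x$ is affine in $X$, with the linear part stated in (7). Its constant is determined by $\mathbb E_{\mathbb Q_x}e^{m_{x'}-m_x}=e^{\ell(x)-\ell(x')}$.

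Condition on $\langle\zeta^x,e\rangle=t$, and diagonalize the compression of $\mathrm{diag}(a_j)$ to $e^\perp$. Then $m_x$ has the law of
$$\frac12\sum_ja_j'(1-\zeta_j^2)+\sum_jc_j'\zeta_j+c'',$$
where the $\zeta_j$ are i.i.d. standard normal and
$$0\le a_j'\le1,\qquad 2\varsigma^2-2\le\sum_ja_j'^2\le2\varsigma^2,\qquad |c'|\le|t|+R,\qquad |c''|\le C(1+t^2).$$
Whatever the values of $c'$ and $c''$, its characteristic function has modulus at most
$$\prod_j(1+\omega^2a_j'^2)^{-1/4}\le(1+\omega^2)^{-(\varsigma^2-1)/2}.$$
Since $\varsigma^2\ge\nu/8\to\infty$, Fourier inversion gives $f\le C/\varsigma$.

Along any sequence of parameters with $t$ bounded, $m_x/\varsigma$ is asymptotically standard normal by Lyapunov's theorem. Its characteristic function is dominated by $(1+\omega^2/3)^{-1}$ once $\varsigma^2\ge3$. Fourier inversion gives the uniform local limit. The last assertion follows from $\phi(h)=e^{-L_0}\,\mathbb E_{\mathbb Q_0}[e^{-m_0}\mathbb 1_{\{m_0\ge0\}}]$. $\square$

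**Proof of Lemma 2.** The inequality $-\log(1-a)-a\ge a^2/2$ gives $L_0\ge\varsigma^2/2\ge\nu/16$. By Lemma 1, $L\sim L_0$.

For an increasing $C^1$ function $f$ with $f(0)=0$,
$$\sum_jf(\theta\lambda_j)=\int_0^\infty f'(u)\,\nu(\theta/u)\,du .$$
For each fixed $u$, we have $\nu(\theta/u)/\nu\to u^{-\iota}$. Potter's bounds [26, Theorem 1.5.6] and monotonicity give
$$\nu(\theta/u)\le C\nu u^{-\gamma}\quad(u\le1),\qquad \nu(\theta/u)\le C\nu u^{-\iota/2}\quad(u\ge1).$$
Taking $f(u)=u/(1+u)$ yields $\nu/2\le d\le C\nu$.

If $\iota>0$, taking $f(u)=\log^2(1+u)$ gives the stated bound. Dominated convergence also gives
$$\frac{2L_0}\nu\to\int_0^\infty\frac{u^{1-\iota}}{(1+u)^2}\,du=\frac{\pi(1-\iota)}{\sin\pi\iota}.$$
If $\iota=0$, Fatou's lemma gives $L_0/\nu\to\infty$ instead. Since $|\log_+(cb_j)-\frac12\log(1+\theta\lambda_j)|\le C_c\,a_j$, we get $\sum_j\log_+(cb_j)=L_0+O(\nu)\sim L$. This proves (a).

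For (b), note that $b_j^2\le\min(\theta\lambda_j,\theta^2\lambda_j^2)$. The indices $j\le\nu$ contribute at most $CL+2\nu\log(1/s)$. The others contribute at most
$$C\nu\int_0^1\frac{u^{1-\gamma}}{s^2+u^2}\,du\le C\nu s^{-\gamma}.$$

For (c), project onto the coordinates with $Rb_j>s/2$. This moves each point by at most $s/2$. Take a maximal $s/2$-separated subset of the projected ellipsoid. The balls of radius $s/4$ around its points are disjoint and lie in $3/2$ times that ellipsoid. Comparing volumes gives the first bound. The second follows by comparing volumes on the coordinates with $Rb_j>s$. $\square$

**Proof of Lemma 3.** *Decoupling.* Put $q_0=1+2\sum_k\varrho_k$. By (H1), the covariance of $(X_1,\dots,X_n)$ is at most $q_0$ times its block diagonal part. Under this condition, Chen, Dafnis and Paouris [24, Theorem 1(i)] prove that finite-dimensional Gaussian vectors satisfy
$$\mathbb E\prod_if_i(X_i)\le\prod_i\big(\mathbb Ef_i(X_i)^{q_0}\big)^{1/q_0}\qquad(f_i\ge0).\tag{12}$$
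Martingale approximation by finitely many coordinates extends (12) to bounded functions on $\mathcal F$. By (H3) and Jensen's inequality, it also holds for functions of $(X_i,B_i)$. Bernstein's inequality therefore holds for sums of such functions, with its exponent divided by $q_0$.

*Proof of (a).* Fix $s$ and put $H=Ls^{-\gamma}$. By the triangle inequality, it suffices to compare each point $x_0$ of an $s$-net with all $x$ such that $\rho(x,x_0)\le2s$.

Let $|dk_n|$ be the total variation measure of $k_n$, and define
$$\Omega(m,t)=\min\big\{6\Lambda^2,\ Ce^{(m+t)/4}\,|dk_n|([m-t,m+t])\big\}.$$
This function is nondecreasing in $t$. For $C$ large enough, it bounds $|k_n(m')-k_n(m)|+|k_n(m')-k_n(m)|^2$ whenever $|m'-m|\le t$. By Fubini's theorem,
$$\int\Omega(m,t)e^{-m}dm\le Cte^t\int e^{-3u/4}\,|dk_n|(du)\le Cte^t.\tag{13}$$

For $\omega\in\ell^2$, put
$$t_\omega(X)=(2+2R)s+|\langle\zeta^{x_0}(X),\omega\rangle|,\qquad f_\omega(X)=\Omega\big(m_{x_0}(X),t_\omega(X)\big).$$
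Let $e=w(x)-w(x_0)$. By (6) and (7), $|m_x-m_{x_0}|\le t_e$. We must therefore bound $\sum_if_e(X_i)$ uniformly in $x$.

Let $\Pi$ be the centered product Gaussian measure with variances $\sigma_j^2=\min(s^2,b_j^2)/H$, and let $\Pi_e$ be its translate by $e$. The series defining $t_\omega$ converges almost surely, because $\sum_jb_j<\infty$. Lemma 2(b) gives $\sum_j\sigma_j^2\le Cs^2$. Moreover,
$$\mathrm{KL}(\Pi_e,\Pi)\le\frac H2\Big(\frac{|e|^2}{s^2}+\sum_j\frac{e_j^2}{b_j^2}\Big)\le CH .$$
By the symmetry of $\Pi$, we have $t_\omega(X)\ge t_e(X)$ with $\Pi_e$-probability at least $1/2$. Hence
$$f_e(X)\le2\int f_\omega(X)\,\Pi_e(d\omega).\tag{14}$$

Change measure to $\mathbb Q_{x_0}$ and condition on $\langle\zeta^{x_0},\omega\rangle$. Lemma 1 and (13) give
$$\mathbb Ef_\omega\le C\phi(h)\,\mathbb E_{\mathbb Q_{x_0}}[t_\omega e^{t_\omega}]\le C\phi(h)\,(s+|\omega|)\,e^{|\omega|^2}.$$
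Since $|e|\le2s$, $\sum_j\sigma_j^2\le Cs^2$ and $\max_j\sigma_j^2\le1/L$, it follows that
$$\int\mathbb Ef_\omega\,\Pi_e(d\omega)\le C\phi(h)s .\tag{15}$$

Put $\lambda=1/(6q_0\Lambda^2)$. By (12) and the bound $e^u\le1+2u$ on $[0,1]$, the variable
$$\int\exp\Big(\lambda\sum_if_\omega(X_i)-2\lambda n\,\mathbb Ef_\omega\Big)\Pi(d\omega)$$
has mean at most one. It is therefore at most $e^{C'H}$, except with probability $e^{-C'H}$. On this event, the variational formula for relative entropy gives, simultaneously for all $x$,
$$\int\sum_if_\omega(X_i)\,\Pi_e(d\omega)\le2n\int\mathbb Ef_\omega\,\Pi_e(d\omega)+\frac{\mathrm{KL}(\Pi_e,\Pi)+C'H}\lambda .$$
By (14) and (15), $\sum_if_e(X_i)\le C(Ns+\Lambda^2H)$. For $C'$ large enough, a union bound over $x_0$ and dyadic $s$ leaves a failure probability of at most $\sum_se^{-Ls^{-\gamma}}\to0$.

*Proof of (c).* Put $g_n(m)=k_n(m)e^{-m/2}$ and $D=\rho\zeta-\rho^2/2-\Delta$. By Lemma 1,
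$$\mathbb E[k_n(m_x)k_n(m_{x'})]=e^{-L_0-\ell(x)}\,\mathbb E\Big[e^{D/2}\int g_n(m)\,g_n(m+D)\,f(m|\zeta)\,dm\Big].$$
We have $g_n\to g$ in $L^2$. Also, $\sqrt{2\pi}\,\varsigma\,g_nf(\cdot|\zeta)$ is bounded in $L^2$ and converges to $g$, uniformly in $x,x'$ and bounded $\zeta$. So $\sqrt{2\pi}\,\varsigma$ times the inner integral differs from $\Psi(D)$ by a bounded error, which tends to zero uniformly for bounded $\zeta$.

Since $\mathbb Ee^D=e^{-\Delta}\le C$, the Cauchy–Schwarz inequality gives, uniformly in $x,x'$,
$$\mathbb E[k_n(m_x)k_n(m_{x'})]=\phi(h)e^{-\ell(x)}\big(\mathbb E[e^{D/2}\Psi(D)]+o(1)\big).$$
A Gaussian shift shows that $\mathbb E[e^{D/2}\Psi(D)]=e^{-\Delta/2-\rho^2/8}\,\mathbb E\Psi(\rho\zeta-\Delta)$. On the intersection of the two balls, $P(X)=\sqrt{P(x)P(x')}+o(1)$. This identifies the mean in (c).

The summands are bounded by $\Lambda^2$, and each has variance at most $C\Lambda^2\phi(h)$. By Bernstein's inequality, a deviation of $\varepsilon N$ has probability at most $2\exp(-c_\varepsilon N/\Lambda^2)$. A union bound proves (c).

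*Proof of (b).* On a net of fixed scale $s$, the case $j=2$ is (c) with $x=x'$. The case $j=1$ follows in the same way from
$$\mathbb Ek_n(m_x)=e^{-L_0-\ell(x)}\,\mathbb E_{\mathbb Q_x}[e^{-m_x}k_n(m_x)].$$
Part (a) and (6) extend both statements to $\mathcal C_R$, with an error of at most $C\sqrt s+o_{\mathbb P}(1)$. Let $s\to0$. $\square$

**Proof of Lemma 4.** The maximum is a convex $1$-Lipschitz function of bounded independent variables, so its variance is bounded [25, Theorem 3.17]. It suffices to compare the means.

Let $\delta_n=o(L^{-1/2})$ bound the entries. Put $\beta=t_1\sqrt L$ with $t_1$ fixed, and set
$$\Phi(\omega)=\beta^{-1}\log\sum_{a\in\mathcal A_n}e^{\beta\langle a,\omega\rangle}.$$
This function differs from the maximum by $O(\sqrt L/t_1)$. Let $\langle\cdot\rangle_\omega$ be the average over $a$ with weights proportional to $e^{\beta\langle a,\omega\rangle}$. Then $|\partial_i^3\Phi(\omega)|\le8\beta^2\langle|a_i|^3\rangle_\omega$. Changing $\omega_i$ by $u$ changes each normalized weight by a factor of at most $e^{2\beta\delta_n|u|}$, and $\beta\delta_n\to0$.

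Let $\omega^t_i$ equal $\chi_i$ with probability $t$ and $\mathbf g_i$ otherwise, independently over $i$. The derivative of $\mathbb E\Phi(\omega^t)$ is the sum over $i$ of the expected change when the $i$th coordinate is switched from $\mathbf g_i$ to $\chi_i$.

Expand each change around the vector $\omega^{t,i}$ obtained by setting that coordinate to zero. The terms of order at most two cancel. The remainder is at most
$$C\beta^2\,\mathbb E\langle|a_i|^3\rangle_{\omega^{t,i}}\le C'\beta^2\,\mathbb E\langle|a_i|^3\rangle_{\omega^t},$$
where the inequality uses the comparison of weights and the independence of $\omega_i^t$ and $\omega^{t,i}$. Since $\sum_i|a_i|^3\le\delta_n$, we get
$$|\mathbb E\Phi(\chi)-\mathbb E\Phi(\mathbf g)|\le C\beta^2\delta_n=o(\sqrt L).$$
Now let $t_1\to\infty$. $\square$

**Proof of Lemma 5.** We use the following case of the theorem of Bates and Sohn [16, Theorem 1.3].

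Consider a product of $J$ spheres in $\mathbb R^M$, with its uniform probability measure. For two points, let $q\in[-1,1]^J$ be the vector of their normalized inner products. Let $\mathcal H$ be a centered Gaussian field with covariance $JM\xi(q)$. Suppose that $\xi$ is an entire power series with nonnegative coefficients, that $\xi(0)=0$, and that $\xi$ is convex on $[0,1]^J$. Put $\xi^l=J\partial_l\xi$ and $\vartheta(q)=q\cdot\nabla\xi(q)-\xi(q)$. Then $(JM)^{-1}\log\int e^{\mathcal H}$ converges almost surely, and hence in mean by Gaussian concentration, to the infimum of
$$\frac1{2J}\sum_l\left[c_l-1-\log c_l+\frac{\xi^l(0)}{c_l-d_l(0)}+\int_0^1\frac{(\xi^l\circ\Phi)'(t)}{c_l-d_l(t)}\,dt\right]-\frac12\int_0^1\varpi([0,t])\,(\vartheta\circ\Phi)'(t)\,dt,\tag{16}$$
where $d_l(t)=\int_t^1\varpi([0,t'])\,(\xi^l\circ\Phi)'(t')\,dt'$. The infimum is over:

- probability measures $\varpi$ on $[0,1]$;
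- continuous, coordinatewise nondecreasing maps $\Phi:[0,1]\to[0,1]^J$ with $J^{-1}\sum_l\Phi_l(t)=t$;
- numbers $c_l>d_l(0)$.

*Step 1: one product of spheres.* Fix $v\in(0,\infty)^J$. Put $V=\sum_lv_l$ and $\mathbb T_v=\{w:|w^l|^2=v_l\text{ for all }l\}$. Up to an independent additive centered Gaussian variable, $\beta\sqrt M\,G_0$ on $\mathbb T_v$ is a field of the above type, with
$$\xi(q)=\frac{\beta^2}J\big(\Xi_0(V-v\cdot q)-\Xi_0(V)\big),\qquad \xi^l(q)=\beta^2v_l\,r_0(V-v\cdot q).$$
The hypotheses on $\xi$ hold because $\Xi_0$ is a mixture of exponentials with bounded rates.

Write $u_*=r_0(0)$. For every admissible $\Phi$, the substitution $u=r_0(V-v\cdot\Phi(t))$ maps $[0,1]$ increasingly and bijectively onto $[r_0(V),u_*]$. Define $z=0$ on $[0,r_0(V)]$, and $z'(u)=\beta\varpi([0,t])$ beyond this interval. As $\varpi$ varies, $z$ ranges over all convex, nondecreasing, $\beta$-Lipschitz functions that vanish on $[0,r_0(V)]$.

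We have $d_l(t)=\beta v_l(z(u_*)-z(u))$. Write $c_l=\beta v_l(y_l+z(u_*))$ with $y_l>0$. The last two terms in the $l$th bracket of (16) then sum to $\beta\int_0^{u_*}du/(y_l+z(u))$. Also, $J\,d(\vartheta\circ\Phi)=\beta^2(V-r_0^{-1}(u))\,du$, so that
$$J\int_0^1\varpi([0,t])\,(\vartheta\circ\Phi)'(t)\,dt=\beta\Big(Vz(u_*)-\int_0^\infty z(r_0(\tau))\,d\tau\Big).$$
The terms $Vz(u_*)$ cancel, and we obtain
$$\lim_{M\to\infty}\frac1{\beta M}\,\mathbb E\log\int_{\mathbb T_v}e^{\beta\sqrt MG_0}=\frac12\inf_{y,z}\Big\{\mathcal J(v,y,z)-\frac1\beta\sum_l\log\big(e\beta v_l(y_l+z(u_*))\big)\Big\},\tag{17}$$
where
$$\mathcal J(v,y,z)=v\cdot y+\int_0^\infty z(r_0(\tau))\,d\tau+\sum_l\int_0^{u_*}\frac{du}{y_l+z(u)} .$$

*Step 2: zero temperature.* Every ball of radius $s$ centered in $\mathbb T_v$ has measure at least $e^{-C_sM}$. By Dudley's bound, the expected oscillation of $G_0$ at scale $s$, on a fixed ball of $\mathbb R^{JM}$, is at most $\varepsilon(s)\sqrt M$, where $\varepsilon(s)\to0$ as $s\to0$. Therefore
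$$0\le\frac{\mathbb E\sup_{\mathbb T_v}G_0}{\sqrt M}-\frac1{\beta M}\,\mathbb E\log\int_{\mathbb T_v}e^{\beta\sqrt MG_0}\le\varepsilon(s)+\frac{C_s}\beta .$$

Let $\beta\to\infty$ in (17). For each fixed $(y,z)$, the logarithmic term tends to zero. Conversely, $\mathcal J\ge v\cdot y$ and $z(u_*)\le\beta u_*$. So $y$ stays bounded at near-minimizers, and the subtracted term is at most $C\log\beta/\beta$ there. It follows that
$$\lim_{M\to\infty}M^{-1/2}\,\mathbb E\sup_{\mathbb T_v}G_0=\frac12\inf_{y,z}\mathcal J(v,y,z),\tag{18}$$
where $z$ may now have any Lipschitz constant.

The condition that $z$ vanish on $[0,r_0(V)]$ can be relaxed to $z(0)=0$. Indeed, put $z_V=z(r_0(V))$ and replace $(y_l,z)$ by $(y_l+z_V,(z-z_V)_+)$. The first term of $\mathcal J$ increases by $Vz_V$, the second decreases by at least $Vz_V$, and the third does not increase. The domain of the infimum in (18) is therefore independent of $v$.

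*Step 3: optimization of the radii.* Let $\mathcal V=\{v\ge0:\sum_lv_l/\bar b_l^2\le R^2\}$. For each $s>0$, there is a finite set of strictly positive $v\in\mathcal V$, independent of $M$, such that every point of $\mathcal E_0$ is within $s$ of one of the sets $\mathbb T_v$. The oscillation bound, Gaussian concentration and (18) give
$$\lim_{M\to\infty}M^{-1/2}\,\mathbb E\sup_{\mathcal E_0}G_0=\frac12\sup_{v\in\mathcal V}\ \inf_{y,z}\mathcal J(v,y,z).$$
Boundary points of $\mathcal V$ do not change the supremum, since the infimum is concave in $v$.

The set $\mathcal V$ is compact and convex. The function $\mathcal J$ is finite, affine and continuous in $v$, and convex in $(y,z)$. Fan's minimax theorem [27] allows us to exchange the supremum and the infimum. Finally,
$$\sup_{v\in\mathcal V}v\cdot y=\kappa R^2,\qquad\text{where }\kappa=\max_ly_l\bar b_l^2 .$$
For a given $\kappa$, the best choice is $y_l=\kappa/\bar b_l^2$ for every $l$. This is the stated formula. $\square$
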